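\documentclass{amsart}
\usepackage{amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notations}[theorem]{Notations}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tria}{{\mathcal T}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cL}{\mathcal L}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}

\title[Nearly exact operator preconditioners]{Nearly exact operator preconditioners for problems of positive order, and their limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The preconditioners of Stevenson and van Veneti\"e for operators of order $2s\in(0,2]$ combine sparse matrices with one opposite order operator discretized on the same mesh. We study how small the condition number becomes when the sparse matrices may extend over $r$ mesh widths. For symmetric coercive pseudodifferential operators on smooth closed manifolds, and elements of degree $\ell$ on quasi-uniform meshes, it can be brought within $O(r^{-2(\ell+1-s)})$ of that of the continuous operator product. For isotropic principal symbols, $s<1$, dimension at least two, and coefficients of polynomial size in $r$, this exponent cannot be increased. This holds on all quasi-uniform meshes if $s\neq\frac12$, and for linears on uniformly refined triangles of all but two shapes if $s=\frac12$. For the hypersingular and single layer operators on a polyhedron with a dihedral angle $\theta$, no uniformly bounded local choice gets asymptotically below $\pi^2/(\theta(2\pi-\theta))$.
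\end{abstract}

\maketitle

\section{Introduction}
This paper is about the \emph{size} of the condition numbers that can be reached with operator preconditioning (\cite{SW98,Hip06}). Its starting point is the construction of Stevenson and van Veneti\"e in \cite{SvV20}.

For a closed $d$-dimensional manifold $\Gamma$ and $s\in(0,1]$, let
\[
\V:=H^s(\Gamma),\qquad \W:=\V',
\]
and let $A\colon\V\to\W$ and $B\colon\W\to\V$ be symmetric, bounded and coercive. The standard example, with $s=\frac12$, is the pair formed by the (stabilized) hypersingular operator and the single layer operator. Let $\bm A_\tria$ be the Galerkin matrix of $A$ on the space $\V_\tria$ of continuous piecewise polynomials of degree $\ell\geq1$ w.r.t.\ a partition $\tria$. Let $\bm B^\U_\tria$ be that of $B$ on the space $\U_\tria$ of either piecewise constants or continuous piecewise linears w.r.t.\ the same partition.

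With all diagonal scalings absorbed, the uniform preconditioners from \cite{SvV20} read as
\begin{equation}\label{form}
\bm G_\tria=\bm p_\tria^\top\bm B_\tria^\U\bm p_\tria+\bm S_\tria,
\end{equation}
where $\bm p_\tria$ couples only nearby degrees of freedom, and so does the symmetric matrix $\bm S_\tria$. Unlike the earlier approach via dual meshes (e.g.\ \cite{BC07}), they need neither a refinement of $\tria$ nor the solution of a linear system. On the surface of a cube, the condition numbers reported in \cite{SvV20} are about $2.3$ for linears and $6.6$ for cubics.

Since $\bm B^\U_\tria$ is the only dense matrix in \eqref{form}, it is natural to invest in wider stencils for $\bm p_\tria$ and $\bm S_\tria$. This was tried in \cite[Sect.~4.2]{SvV21}, with Richardson steps for the mass matrix. In those experiments the condition numbers decrease towards a value of about $2.2$. To our knowledge it has not been determined whether any choice in \eqref{form} brings them close to $1$, even for $B=A^{-1}$, or how wide the stencils have to be. Hierarchical matrices can approximate $\bm A_\tria^{-1}$ to any accuracy (\cite{FMP17}), but they form a new nonlocal matrix instead of reusing $\bm B_\tria^\U$.

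\subsection{Contributions}
We say that \eqref{form} has \emph{radius} $r$ when $\bm p_\tria$ and $\bm S_\tria$ extend over at most $r$ mesh widths. With $\kappa$ denoting the spectral condition number, and
\[
a:=\ell+1-s,
\]
we show the following.
\begin{itemize}
\item Let $\Gamma$ be smooth, $A$ and $B$ be pseudodifferential operators, and $\tria$ be quasi-uniform. For all sufficiently large $r$ there is a preconditioner \eqref{form} of radius $r$ with
\[
\kappa(\bm G_\tria\bm A_\tria)\le\kappa(BA)+Cr^{-2a},
\]
uniformly in $\tria$ (Theorem~\ref{thm:upper}). For every $\ell$ it suffices to discretize $B$ with piecewise constants. For linears and $s=\frac12$ the rate is $r^{-3}$.
\item The exponent $2a$ is optimal (Theorem~\ref{thm:lower}). Let in addition $d\ge2$, $s<1$, and let the principal symbols be multiples of $|\xi|^{\pm2s}$. For large $r$ and fine meshes, every choice in which the size of $\bm p_\tria$ is polynomial in $r$ has $\kappa(\bm G_\tria\bm A_\tria)\geq1+r^{-2a-\varepsilon}$, also when $B=A^{-1}$. No translation invariance is imposed on $\bm p_\tria$ or $\bm S_\tria$. For $s\ne\frac12$ this holds on all quasi-uniform meshes. For $s=\frac12$ we prove it for $d=2$, $\ell=1$, on uniform refinements of a triangle whose angles are neither $(60^\circ,60^\circ,60^\circ)$ nor $(72^\circ,72^\circ,36^\circ)$.
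\item Edges cannot be compensated for locally (Theorem~\ref{thm:edge}). For the hypersingular and single layer operators on a polyhedron with a dihedral angle $\theta$, any uniformly bounded local choice on shape regular meshes has asymptotically
\[
\kappa(\bm G_\tria\bm A_\tria)\ge\frac{\pi^2}{\theta(2\pi-\theta)}.
\]
This is $\frac43$ for the cube used in \cite{SvV20}, and it is unbounded for $\theta\to0$.
\end{itemize}
In both lower bounds the assumption on the size of $\bm p_\tria$ is superfluous when $\bm S_\tria$ is positive semi-definite, as it is in \cite{SvV20}.

The upper bound rests on an approximation of the Ritz projector of a nonlocal operator by local projectors, in the energy operator norm. Its closest relatives are the interior error estimates from \cite{NS74,FM18}. We borrow the idea of localizing an inverse by a preconditioned iteration from \cite{KY16}, and that of producing operators of finite range with the wave equation from \cite{CGT82,Bau13}. The constant in the last item corresponds to the known spectrum of the double layer operator on a wedge (\cite{Per19}). What we add is that it survives the local modifications allowed in \eqref{form}.

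\subsection{Outline}
Notations are fixed in Sect.~\ref{sec:not}, and \eqref{form} is rewritten in terms of operators in Sect.~\ref{sec:local}. The Ritz projector is localized in Sect.~\ref{sec:ritz}, which leads to the preconditioner in Sect.~\ref{sec:constr}. The two lower bounds are proven in Sect.~\ref{sec:lower} and Sect.~\ref{sec:edge}.

\section{Notations}\label{sec:not}
\begin{notations}
The constants hidden in $\lesssim$, $\gtrsim$ and $\eqsim$ may depend on $\Gamma$, $A$, $B$, $\ell$, the mesh regularity constants, and on Sobolev indices and test functions that have been fixed. They do not depend on $\tria$, on $r$, or on the length scale $\rho$ used below. We write $\langle\cdot,\cdot\rangle$ for the $L_2(\Gamma)$-duality, $T'$ for the corresponding adjoint, $\|v\|_A^2:=\langle Av,v\rangle$, and $\le$ for the order on symmetric operators. The Fourier transform is unitary.

The manifold $\Gamma$ is compact, without boundary, and embedded in some $\R^{d'}$, where distances and balls $\mathrm B(x,\rho)$ are taken. For $2s<d$, the Sobolev and H\"older inequalities give
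\begin{equation}\label{friedrichs}
\|v\|_{L_2(\Gamma\cap \mathrm B(x,\rho))}\lesssim\rho^s\|v\|_\V,\qquad
\|w\|_\W\lesssim\rho^s\|w\|_{L_2}\ \text{ if }\supp w\subset \mathrm B(x,\rho).
\end{equation}

An operator $T$ has \emph{reach} at most $\delta$ if $\langle Tv,w\rangle=0$ whenever $\supp v$ and $\supp w$ are more than $\delta$ apart. Reaches add up under composition and are preserved by taking adjoints. A bounded operator on $L_2$ with reach $0$ is the multiplication by a function in $L_\infty$.
\end{notations}

\begin{notations}
Except in Sect.~\ref{sec:local} and Sect.~\ref{sec:edge}, $\Gamma$ is $C^\infty$, and $A$ and $B$ are classical pseudodifferential operators of orders $2s$ and $-2s$. We use the following standard facts (e.g.\ \cite{HW08}). The kernel of an operator of order $t$ is smooth off the diagonal, and if $d+t+k>0$, then
\begin{equation}\label{kernel}
\text{its derivatives of order at most $k$ are } O(|x-y|^{-d-t-k}).
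\end{equation}
Being coercive, $A$ is an isomorphism $H^t\to H^{t-2s}$ for all $t$, and $A^{-1}$ is a classical pseudodifferential operator.

To \emph{cut off a kernel below $\rho$} means to multiply it by $\zeta(|x-y|/\rho)$, where $\zeta$ is a fixed smooth function that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$.
\end{notations}

\begin{notations}
As in \cite[Sect.~6.2]{SvV20}, $\Gamma$ consists of finitely many patches with smooth regular parametrizations $\chi_i$, and $\bbT$ is a family of conforming partitions into images of uniformly shape regular simplices. Piecewise polynomials are defined via the $\chi_i$. These are assumed to match along interfaces, so that $\V_\tria$ has its usual nodal basis $\{\phi_\nu\}$. The largest element diameter is $h\le1$.

Except in Sect.~\ref{sec:local} and Sect.~\ref{sec:edge}, $\bbT$ is quasi-uniform. We fix functions $\widetilde\phi_\nu$, each supported on one element containing $\nu$, with $\langle\phi_\mu,\widetilde\phi_\nu\rangle=\delta_{\mu\nu}$ and $\|\widetilde\phi_\nu\|_{L_2}\lesssim h^{-d/2}$. The Scott--Zhang type projector $\Pi v:=\sum_\nu\langle v,\widetilde\phi_\nu\rangle\phi_\nu$ (cf.\ \cite{SZ90}) has reach $\lesssim h$, and
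\begin{equation}\label{approx}
\|v-\Pi v\|_{H^t}\lesssim h^{t'-t}\|v\|_{H^{t'}}\qquad(0\le t\le1,\ t\le t'\le\ell+1).
\end{equation}
\end{notations}

\section{Local operator preconditioners}\label{sec:local}
We identify a matrix $\bm M$ indexed by the nodes with the operator
\[
\W\to\V\colon w\mapsto\sum_{\nu,\mu}\bm M_{\nu\mu}\langle w,\phi_\mu\rangle\phi_\nu.
\]
Then $\bm A_\tria^{-1}$ becomes the Galerkin solution operator $A_\tria^{-1}=RA^{-1}=A^{-1}R'$, where $R$ is the Ritz projector onto $\V_\tria$. Let $\psi_\nu\in\U_\tria$ be the function whose coordinates form the $\nu$th column of $\bm p_\tria$. Then \eqref{form} becomes
\[
G=PBP'+S,\qquad Pv:=\sum_\nu\langle v,\psi_\nu\rangle\phi_\nu.
\]
It has \emph{radius} $r$ if $\supp\psi_\nu\subset \mathrm B(\nu,rh)$, and $(\bm S_\tria)_{\nu\mu}=0$ for $|\nu-\mu|>rh$. Up to adding a constant to $r$, this means that $P$ and $S$ have reach at most $rh$.

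The spectrum of $\bm G_\tria\bm A_\tria$ is in $[\lambda,\lambda']$ if and only if $\lambda A_\tria^{-1}\le G\le\lambda'A_\tria^{-1}$. We consider positive definite $\bm G_\tria$ only. We call $G$ \emph{normalized} if the smallest eigenvalue of $\bm G_\tria\bm A_\tria$ is $1$, which can be arranged by scaling.

\begin{remark}\label{rem:psd}
If $G$ is normalized and $S\geq0$, then $PBP'\le\kappa(\bm G_\tria\bm A_\tria)A^{-1}$, and so $\|P\|^2_{\cL(\V,\V)}\lesssim\kappa(\bm G_\tria\bm A_\tria)$.
\end{remark}

The analysis in \cite{SvV20} uses a Fortin projector that is bounded. We will look for one that is close to $R$, because the distance enters quadratically.

\begin{proposition}\label{prop:square}
For any bounded projector $Q$ from $\V$ onto $\V_\tria$,
\[
A_\tria^{-1}\le QA^{-1}Q'\le(1+\|Q-R\|_A^2)A_\tria^{-1}.
\]
\end{proposition}

\begin{proof}
Since $(Q-R)A^{-1}R'=(Q-R)RA^{-1}=0$, we have
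\[
QA^{-1}Q'=A_\tria^{-1}+(Q-R)A^{-1}(Q-R)'.
\]
The quadratic form of the last term at $w$ is $\sup_v\langle w,(Q-R)v\rangle^2/\|v\|_A^2$. As $(Q-R)v\in\V_\tria$, this is at most $\|Q-R\|_A^2\langle A_\tria^{-1}w,w\rangle$.
\end{proof}

\section{Localization of the Ritz projector}\label{sec:ritz}
We compare $R$ with the Ritz projectors of operators $A_\rho$ that imitate $A$ up to distance $\rho$. With $\Delta$ the Laplace--Beltrami operator, $\Lambda:=\sqrt{-\Delta}$, and $\rho\in(0,1]$, let $H^t_\rho$ denote $H^t(\Gamma)$ equipped with
\[
\|v\|_{t,\rho}:=\|(\Id+\rho^2\Lambda^2)^{t/2}v\|_{L_2}.
\]
We take $\|\cdot\|_{H^t}:=\|\cdot\|_{t,1}$. For $t\ge0$ it holds that $\|v\|_{t,\rho}\eqsim\|v\|_{L_2}+\rho^t\|v\|_{H^t}$.

If $F$ is even, and $\widehat F$ is integrable and supported in $[-1,1]$, then $F(\rho\Lambda)$ has reach at most $\rho$, by the finite propagation speed of $\cos(t\Lambda)$ (\cite{CGT82}). We fix such a function $\Phi$ that is in the Schwartz class, is strictly positive, and has $\Phi(0)=1$. One is obtained by convolving a Gaussian with the square of a real even band-limited Schwartz function. The function $\Phi_s:=\Phi*(1+|\cdot|^2)^{-s}$ is also admissible as $F$, and $\Phi_s(\lambda)\eqsim(1+\lambda^2)^{-s}$.

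\subsection{Truncated operators}
\begin{lemma}\label{lem:trunc}
There are symmetric operators $A_\rho$ of reach $\lesssim\rho$, with $A_\rho=A$ for $\rho>\frac12$, such that for each $t\geq0$,
\begin{equation}\label{trunc}
\rho^{2s}\langle A_\rho v,v\rangle\eqsim\|v\|_{s,\rho}^2,\qquad
\rho^{2s}\|(A-A_\rho)v\|_{t,\rho}\lesssim\|v\|_{L_2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho\le\frac12$, and let $A^{\rm far}$ be obtained by cutting off the kernel of $A$ below $\rho$. From \eqref{kernel}, $s>0$ and Schur's test, we have $\rho^{2s}\|A^{\rm far}v\|_{t,\rho}\lesssim\|v\|_{L_2}$ for even integers $t$, and so for all $t\geq0$. Set
\[
A_\rho:=A-A^{\rm far}+C_1\rho^{-2s}\Phi(\rho\Lambda).
\]
Only the lower bound in \eqref{trunc} needs an argument. For constants $c,C>0$ that do not depend on $C_1$,
\[
\rho^{2s}A_\rho\ge c(\rho\Lambda)^{2s}-C\,\Id+C_1\Phi(\rho\Lambda).
\]
Since $\Phi>0$, for $C_1$ large enough $c\lambda^{2s}-C+C_1\Phi(\lambda)\gtrsim(1+\lambda^2)^s$ on $[0,\infty)$.
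\end{proof}

A family of operators $T\in\cL(H^t_\rho,H^{t'}_\rho)$, depending on $\tria$ and $\rho\in[h,1]$, will be called \emph{localized} if $\|T\|\lesssim1$ and, for some $c>0$ and every real $n\geq0$, there is a $T^{(n)}$ of reach at most $n\rho$ with $\|T-T^{(n)}\|\lesssim e^{-cn}$. For bounded $n$ one can always take $T^{(n)}=0$. So uniformly bounded operators of reach $\lesssim\rho$ are localized, and so are sums, products and adjoints of localized operators.

Let $X_\rho\colon\W\to\V_\tria$ be the Galerkin solution operator for $A_\rho$, and $R_\rho:=X_\rho A_\rho$ its Ritz projector.

\begin{lemma}\label{lem:localized}
The operators $\rho^{-2s}A_\rho^{-1}$ and $\rho^{-2s}X_\rho$ are localized in $\cL(H^{-s}_\rho,H^s_\rho)$. For $\rho\le\frac12$, $Z_\rho:=A_\rho^{-1}(A_{2\rho}-A_\rho)$ is localized in $\cL(H^s_\rho,H^{\ell+1}_\rho)$.
\end{lemma}

\begin{proof}
Let $Y:=\Phi_s(\rho\Lambda)$, so that $\langle Yw,w\rangle\eqsim\|w\|^2_{-s,\rho}$. By \eqref{trunc}, for a small fixed $\omega>0$ the operator $\Id-\omega\rho^{2s}YA_\rho$ is a uniform contraction in the $A_\rho$-norm. Hence
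\[
\rho^{-2s}A_\rho^{-1}=\omega\sum_{j\ge0}(\Id-\omega\rho^{2s}YA_\rho)^jY
\]
converges geometrically, and its $j$th term has reach $\lesssim(j+1)\rho$.

By \eqref{approx}, the projector $\Pi$ is uniformly bounded on $H^s_\rho$. Therefore
\[
\langle\Pi Y\Pi'w,w\rangle\eqsim\sup_{v\in\V_\tria}\langle w,v\rangle^2/\|v\|_{s,\rho}^2.
\]
So with $Y$ replaced by $\Pi Y\Pi'$ we have a uniform contraction on $\V_\tria$, and the series converges geometrically to $\rho^{-2s}X_\rho$.

It follows that $Z_\rho$ is localized in $\cL(H^s_\rho,H^s_\rho)$, say with approximants $Z^{(n)}$. For $u=Z_\rho v$ we have $Au=(A_{2\rho}-A_\rho)v+(A-A_\rho)u$. Elliptic regularity and \eqref{trunc} give
\[
\rho^{\ell+2}\|u\|_{H^{\ell+2}}\lesssim\rho^{2s}\|Au\|_{\ell+2-2s,\rho}\lesssim\|v\|_{L_2}+\|u\|_{L_2},
\]
so that $Z_\rho$ is uniformly bounded from $H^s_\rho$ to $H^{\ell+2}_\rho$. For $\epsilon\in(0,1]$, the spectral theorem shows that
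\[
\|u-\Phi(\epsilon\rho\Lambda)u\|_{\ell+1,\rho}\lesssim\epsilon\|u\|_{\ell+2,\rho},\qquad
\|\Phi(\epsilon\rho\Lambda)u\|_{\ell+1,\rho}\lesssim\epsilon^{-a}\|u\|_{s,\rho}.
\]
Thus $\Phi(\epsilon\rho\Lambda)Z^{(n)}$, of reach at most $(n+1)\rho$, approximates $Z_\rho$ in $\cL(H^s_\rho,H^{\ell+1}_\rho)$ with an error $\lesssim\epsilon+\epsilon^{-a}e^{-cn}$. Take $\epsilon=e^{-cn/(a+1)}$.
\end{proof}

\subsection{A nearly orthogonal Fortin projector}
\begin{theorem}\label{thm:ritz}
For every $r\ge1$ and $\tria\in\bbT$ there is a projector $Q_r$ onto $\V_\tria$ of reach $\lesssim rh$ with $\|R-Q_r\|_{\cL(\V,\V)}\lesssim r^{-a}$.
\end{theorem}

\begin{proof}
Let $h\le\rho\le\frac12$. The functionals $A_\rho(\Id-R_\rho)v$ vanish on $\V_\tria$, and so are annihilated by $X_{2\rho}$ and by $\Pi'$. Consequently,
\begin{align*}
R_{2\rho}-R_\rho&=X_{2\rho}(A_{2\rho}-A_\rho)(\Id-R_\rho)=X_{2\rho}Z_\rho'A_\rho(\Id-R_\rho)\\
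&=X_{2\rho}\big((\Id-\Pi)Z_\rho\big)'A_\rho(\Id-R_\rho).
\end{align*}
By \eqref{approx}, $\|\Id-\Pi\|_{\cL(H_\rho^{\ell+1},H^s_\rho)}\lesssim(h/\rho)^a$. Lemma~\ref{lem:localized} now shows that $(\rho/h)^a(R_{2\rho}-R_\rho)$ is localized in $\cL(H^s_\rho,H^s_\rho)$, and so is $R_\rho$.

With $\rho_j:=2^jh$, write
\[
R=R_h+\sum_{\rho_j\le1/2}(R_{2\rho_j}-R_{\rho_j}).
\]
Let $T$ be obtained by replacing each term by its approximant of reach at most $rh$. For $\rho\ge h$ we have $\|(\Id-\Pi)v\|_{s,\rho}\lesssim\rho^s\|v\|_\V$, and $\|\cdot\|_\V\le\rho^{-s}\|\cdot\|_{s,\rho}$. Therefore
\[
\|(R-T)(\Id-\Pi)\|_{\cL(\V,\V)}\lesssim e^{-cr}+\sum_{j\ge0}2^{-ja}e^{-cr2^{-j}}\lesssim r^{-a}.
\]
The operator $Q_r:=\Pi+\Pi T(\Id-\Pi)$ is a projector onto $\V_\tria$, and $R-Q_r=\Pi(R-T)(\Id-\Pi)$.
\end{proof}

\section{Construction of $\bm p_\tria$ and $\bm S_\tria$}\label{sec:constr}
The operator $Q_rBQ_r'$ has the quality we aim at, but it applies $B$ to distributions outside $\U_\tria$. Following \cite[Sect.~5]{SvV20}, we split these into a part in $\U_\tria$ and a remainder whose contribution goes into $S$. A spectrally equivalent replacement of that contribution is no longer good enough. Instead we give the remainder so many vanishing moments that its contribution can be truncated.

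\subsection{Reduction to $\U_\tria$}
Let $\{\upsilon_i\}$ be the canonical basis of $\U_\tria$.

\begin{lemma}\label{lem:J}
Let $k\ge2$. For sufficiently small $h$ there is an operator $Jv=\sum_i\langle v,\upsilon_i\rangle\eta_i$, with smooth $\eta_i$, of reach $\lesssim h$, such that $\|J\|_{\cL(\V,\V)}\lesssim1$ and, for $j\in\{0,1\}$,
\begin{align*}
|\nabla^jJv(x)|&\lesssim h^{-j}\|v\|_{L_\infty(\mathrm B(x,Ch))},\\
|\nabla^j(v-Jv)(x)|&\lesssim h^{k-j}\|v\|_{C^k(\mathrm B(x,Ch))}.
\end{align*}
\end{lemma}

\begin{proof}
Consider a geodesic ball of radius $C_0h$, and the means $\langle v,\upsilon_i\rangle/\langle1,\upsilon_i\rangle$ for those $\upsilon_i$ whose support meets it. Let $v$ be a polynomial of degree less than $k$ in normal coordinates. For $C_0$ large enough, Markov's inequality shows that one of these means is in modulus at least half the maximum of $|v|$ on the ball. So the least squares fit of such a polynomial to the means of a given function is stable, and it reproduces polynomials.

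Cover $\Gamma$ by such balls with bounded overlap, and let $J$ combine the fits by a smooth partition of unity with gradients $\lesssim h^{-1}$. The pointwise bounds follow from Taylor's theorem. The operator $J$ is uniformly bounded on $L_2$, and by Poincar\'e's inequality on $H^1$, and thus on $\V$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Gamma$ be smooth, $A$ and $B$ be symmetric coercive classical pseudodifferential operators of orders $\pm2s$, $s\in(0,1]$, and $\bbT$ be quasi-uniform. Let $[\lambda_-,\lambda_+]$ be the convex hull of the spectrum of $BA$. There are $r_0$ and $C$ such that for all $r\ge r_0$ and $\tria\in\bbT$, some preconditioner \eqref{form} of radius $r$ has $\|P\|_{\cL(\V,\V)}\le C$ and
\[
(\lambda_--Cr^{-2a})A_\tria^{-1}\le G\le(\lambda_++Cr^{-2a})A_\tria^{-1}.
\]
In particular, $\kappa(\bm G_\tria\bm A_\tria)\le\kappa(BA)+O(r^{-2a})$.
\end{theorem}

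\begin{proof}
It suffices to obtain a radius $\lesssim r$. If $rh\geq1$, take $P=0$ and $S=\lambda_-A_\tria^{-1}$. Otherwise $h<1/r_0$, and we can take $J$ from Lemma~\ref{lem:J} with $k=2\ell+2$. Consider the symmetric operator
\[
E:=B-JBJ'=(\Id-J)B+JB(\Id-J)'.
\]
By \eqref{kernel} and Lemma~\ref{lem:J}, for $r_0$ large enough its kernel satisfies
\[
|\nabla_x^i\nabla_y^jE(x,y)|\lesssim h^{k-i-j}|x-y|^{2s-d-k}\qquad(i,j\in\{0,1\},\ |x-y|\ge rh/2).
\]
Let $E^{\rm far}$ be obtained by cutting off this kernel below $rh$. Schur's test bounds its norms in $\cL(L_2,L_2)$ and $\cL(H^{-1},H^1)$ by multiples of $h^k(rh)^{2s-k}$ and $h^{k-2}(rh)^{2s-k}$. By interpolation,
\[
\|E^{\rm far}\|_{\cL(\W,\V)}\lesssim r^{2s-k}=r^{-2a}.
\]

Now set
\[
P:=Q_rJ,\qquad S:=Q_r(E-E^{\rm far})Q_r'.
\]
Both have reach $\lesssim rh$, $P$ is uniformly bounded, and $\psi_\nu=J'Q_r'\widetilde\phi_\nu\in\U_\tria$. Moreover,
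\begin{equation}\label{G}
G=PBP'+S=Q_r(B-E^{\rm far})Q_r'.
\end{equation}
Since $\lambda_-A^{-1}\le B\le\lambda_+A^{-1}$, the proof is completed by Proposition~\ref{prop:square} and Theorem~\ref{thm:ritz}.
\end{proof}

For the hypersingular operator $A$ on a smooth surface, with $B$ four times the single layer operator, the Calder\'on identity shows that $BA-\Id$ is compact.

\begin{corollary}
In the setting of Theorem~\ref{thm:upper}, let $BA-\Id$ be compact. For each $\varepsilon\in(0,1)$ there are $r\lesssim\varepsilon^{-1/(2a)}$ and $m$, independent of $\tria$, and a preconditioner \eqref{form} of radius $r$ for which at most $m$ eigenvalues of $\bm G_\tria\bm A_\tria$ lie outside $[1-\varepsilon,1+\varepsilon]$.
\end{corollary}

\begin{proof}
If $rh\ge1$, take $G=A_\tria^{-1}$. Otherwise use \eqref{G}, and write $B-A^{-1}$ as the sum of a symmetric operator of finite rank $m$ and one of sufficiently small norm.
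\end{proof}

\subsection{Implementation}
The $\nu$th column of $\bm p_\tria$ is $(\langle Q_r\eta_i,\widetilde\phi_\nu\rangle)_i$, and $(\bm S_\tria)_{\nu\mu}=\langle S\widetilde\phi_\mu,\widetilde\phi_\nu\rangle$. Both matrices have $O(r^d\#\tria)$ nonzero entries. So a condition number $\kappa(BA)+\varepsilon$ costs one product with $\bm B_\tria^\U$ and $O(\varepsilon^{-d/(2a)}\#\tria)$ further operations per application. We make no claim about the cost of computing the entries.

\section{Optimality of the exponent}\label{sec:lower}
In this section $d\ge2$, $s\in(0,1)$, and the principal symbols of $A$ and $B$ are constant multiples of $|\xi|^{2s}$ and $|\xi|^{-2s}$. By scaling we take both constants equal to $1$. For $s=\frac12$ we will need the following condition.
\begin{enumerate}
\item[(M)] It holds that $d=2$ and $\ell=1$. On some triangle $\widehat T$ in a parameter domain, every $\chi_i^{-1}(\tria)$ is a repeated uniform red-refinement of $\widehat T$. For some interior point $\hat x$ of $\widehat T$, the angles of $T_0:=D\chi_i(\hat x)\widehat T$ are neither $(60^\circ,60^\circ,60^\circ)$ nor $(72^\circ,72^\circ,36^\circ)$.
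\end{enumerate}

\begin{theorem}\label{thm:lower}
In this setting, let $\bbT$ be quasi-uniform, and assume {\rm(M)} if $s=\frac12$. For all $K,\varepsilon>0$ there is an $n_0$ with the following property. If $r\ge n_0$ and $h\le r^{-n_0}$, then every normalized preconditioner \eqref{form} of radius $r$ with $\|P\|_{\cL(\V,\V)}\le r^K$ satisfies
\[
\kappa(\bm G_\tria\bm A_\tria)\ge1+r^{-2a-\varepsilon}.
\]
\end{theorem}

The proof compares kernels at distances $\rho$ slightly larger than $rh$. There, after multiplication by a power of $|x-y|$, the kernels of $G$ and $A^{-1}$ have bounded rank up to negligible errors. We will see that this fails for the kernel of the Galerkin error $A^{-1}-A_\tria^{-1}$, whose relative size is $(h/\rho)^{2a}$.

Fix a point inside a patch, namely $\chi_i(\hat x)$ in case (M). Composing $\chi_i$ with an affine map gives coordinates in which this point is $0$, the metric at $0$ is Euclidean, and the elements are flat simplices. For $f\in C_c^\infty(\R^d)$ and small $\rho$, we view $f^\rho:=f(\cdot/\rho)$ as a function on $\Gamma$. All limits below are taken along a sequence of partitions and numbers $\rho$ with
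\[
\rho\to0,\qquad h/\rho\to0,\qquad\text{and we set }\delta:=(h/\rho)^{2a}.
\]

We use three standard consequences of the symbol calculus. Let $T$ have order $t>-d$ and principal symbol $|\xi|^t$. For $f,g,\varphi\in C_c^\infty(\R^d)$, and $z_k:=\varphi^\rho e^{ik\cdot x/h}$,
\begin{align}
\rho^{t-d}\langle Tf^\rho,g^\rho\rangle&\to\int|\xi|^t\hat f\,\overline{\hat g}\,d\xi,\label{scale}\\
h^t\rho^{-d}\langle Tz_k,\overline{z_{k'}}\rangle&\to\delta_{kk'}|k|^t\|\varphi\|_{L_2}^2\qquad(k,k'\in\R^d\setminus\{0\}).\label{packet}
\end{align}
Furthermore, since $2s<d$, there are $c_0,c_1>0$ such that for $T\in\{B,A^{-1}\}$,
\begin{equation}\label{riesz}
\rho^{d-2s}T(\rho x,\rho y)=c_0|x-y|^{2s-d}+O(\rho^{c_1}),
\end{equation}
uniformly on compact subsets of $\{x\neq y\}$.

\subsection{The Galerkin error on smooth data}
In this subsection, $\alpha$ and $\beta$ run over the multi-indices of length $\ell+1$.

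\begin{lemma}\label{lem:limit}
There are a subsequence and a matrix $(\sigma_{\alpha\beta})$ of functions in $L_\infty(\R^d)$, symmetric and positive definite a.e., such that for all $f,g\in C_c^\infty(\R^d)$,
\begin{equation}\label{limit}
\frac{\langle(A^{-1}-A_\tria^{-1})f^\rho,g^\rho\rangle}{\delta\rho^{d+2s}}
\to\sum_{\alpha,\beta}\int_{\R^d}\sigma_{\alpha\beta}\,\partial^\alpha(-\Delta)^{-s}f\;\partial^\beta(-\Delta)^{-s}g\,dx.
\end{equation}
\end{lemma}

\begin{proof}
The form $e(z,z'):=h^{2s}\rho^{-d}\langle A(\Id-R)z,z'\rangle$ is symmetric and positive semi-definite, it vanishes on $\V_\tria$, and
\begin{equation}\label{ebound}
e(z,z)^{1/2}\lesssim h^s\rho^{-d/2}\|z\|_\V\lesssim\rho^{-d/2}(\|z\|_{L_2}+h\|z\|_{H^1}).
\end{equation}
With $I_\tria$ the nodal interpolator, define near $0$
\[
w_\alpha:=h^{-\ell-1}(\Id-I_\tria)(x^\alpha/\alpha!),\qquad\text{so that }|w_\alpha|+h|\nabla w_\alpha|\lesssim1.
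\]
For $z=\varphi^\rho w_\alpha$, the right-hand side of \eqref{ebound} is $\lesssim\|\varphi\|_{L_2}+\frac h\rho\|\nabla\varphi\|_{L_2}$. By a diagonal argument, along a subsequence the forms $(\varphi,\varphi')\mapsto e(\varphi^\rho w_\alpha,\varphi'^\rho w_\beta)$ converge on $C_c^\infty\times C_c^\infty$ to forms that are bounded on $L_2\times L_2$.

\emph{The limits are local.} Let $\varphi,\varphi'$ have disjoint supports, $z:=\varphi^\rho w_\alpha$, and $z':=\varphi'^\rho w_\beta$. Let $Q$ be the projector from Theorem~\ref{thm:ritz} with parameter $(\rho/h)^{1/2}$. Replacing $R$ by $Q$ changes $e(z,z')$ by $o(1)$. Since $Q$ has reach $o(\rho)$, the support of $z-Qz$ has diameter $\lesssim\rho$, and distance $\gtrsim\rho$ to that of $z'$. By \eqref{kernel} and \eqref{friedrichs},
\[
|\langle A(z-Qz),z'\rangle|\lesssim\rho^{-2s}\|z-Qz\|_{L_2}\|z'\|_{L_2}\lesssim\rho^{-s}\|z\|_\V\|z'\|_{L_2}\lesssim\rho^{d-s}h^{-s}.
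\]
So $e(z,z')\to0$. The limit forms are therefore given by $\int\sigma_{\alpha\beta}\varphi\varphi'$ with $\sigma_{\alpha\beta}\in L_\infty$.

\emph{The matrix is positive definite.} Let $w:=\sum_\alpha c_\alpha w_\alpha$ and $z:=\varphi^\rho w$. From \eqref{approx} applied to $z-Rz$, we have $e(z,z)\gtrsim\rho^{-d}\|z-\Pi z\|_{L_2}^2$. On an element $T$, the function $\varphi^\rho$ is constant up to $O(h/\rho)$, and by shape regularity the $L_2(T)$-distance from $w$ to the polynomials of degree $\ell$ is $\gtrsim|c||T|^{1/2}$. Hence $\sum c_\alpha c_\beta\int\sigma_{\alpha\beta}\varphi^2\gtrsim|c|^2\int\varphi^2$, with a constant independent of $\varphi$ and $c$.

\emph{Identification of the limit.} For $u\in C_c^\infty(\R^d)$, Taylor's theorem on each element gives
\[
(\rho/h)^{\ell+1}(u^\rho-I_\tria u^\rho)=\sum_\alpha(\partial^\alpha u)^\rho w_\alpha+y,
\]
where $|y|+h|\nabla y|\lesssim h/\rho$, and $\supp y$ has diameter $\lesssim\rho$. By \eqref{ebound}, for $u,v\in C_c^\infty(\R^d)$,
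\begin{equation}\label{limit2}
\delta^{-1}\rho^{2s-d}\langle A(\Id-R)u^\rho,v^\rho\rangle\to\sum_{\alpha,\beta}\int\sigma_{\alpha\beta}\,\partial^\alpha u\,\partial^\beta v.
\end{equation}
The left-hand side of \eqref{limit} is that of \eqref{limit2} with $u^\rho$ and $v^\rho$ replaced by $\rho^{-2s}A^{-1}f^\rho$ and $\rho^{-2s}A^{-1}g^\rho$. By \eqref{approx}, this bilinear form is uniformly bounded w.r.t.\ the norm $\rho^{\ell+1-d/2}\|\cdot\|_{H^{\ell+1}}$. Expanding the square and using \eqref{scale}, we find
\[
\rho^{\ell+1-d/2}\|\rho^{-2s}A^{-1}f^\rho-u^\rho\|_{H^{\ell+1}}\to\big\||\xi|^{\ell+1}(|\xi|^{-2s}\hat f-\hat u)\big\|_{L_2}.
\]
The limit can be made arbitrarily small by the choice of $u$, and likewise for $g$ and $v$. So \eqref{limit} follows from \eqref{limit2}.
\end{proof}

We write $\sigma(x,\xi):=\sum_{\alpha,\beta}\sigma_{\alpha\beta}(x)\xi^{\alpha+\beta}$. For a.e.\ $x$, this is a nonzero homogeneous polynomial in $\xi$ of degree $2\ell+2$.

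\subsection{Uniformly refined triangles}
\begin{lemma}\label{lem:lattice}
Let $s=\frac12$, and assume {\rm(M)}. Then for a.e.\ $x$, the polynomial $\sigma(x,\cdot)$ is not divisible by $|\xi|^2$.
\end{lemma}

\begin{proof}
Near $0$, the mesh is a translate of the periodic three-direction mesh generated by $T_0$, scaled by a factor $\eqsim h$. After passing to a subsequence, taking this factor as $h$ changes $\sigma$ only by a positive constant.

Let $e_1,e_2,e_3$ be the edge vectors of $T_0$, with sum zero. Let $\lambda_j$ be the barycentric coordinate that vanishes on the $j$th edge, extended affinely to the plane. Fix $\xi$, and set $t_j:=\xi\cdot e_j$, with indices modulo $3$. On $T_0$, the interpolation error of $(\xi\cdot x)^2$ is
\[
-\sum_jt_j^2\lambda_{j+1}\lambda_{j+2}=\sum_jt_{j+1}t_{j+2}\lambda_j(1-\lambda_j).
\]
On the whole periodic mesh, the right-hand side is valid with $\lambda_j$ replaced by its fractional part. So up to a translation, $2\sum_\alpha\xi^\alpha w_\alpha=W(\cdot/h)$, where
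\[
W=\sum_jt_{j+1}t_{j+2}\Big(\frac16-\sum_{n\ne0}\frac{e^{2\pi in\lambda_j}}{2\pi^2n^2}\Big).
\]
This series converges in $H^1$ of a periodic cell. By \eqref{ebound}, the limit of $e(z,z)$ for $z=\varphi^\rho W(\cdot/h)$ can thus be computed mode by mode. The constant mode does not contribute, because $h^s\rho^{-d/2}\|\varphi^\rho\|_\V\to0$.

Let $k=2\pi n\nabla\lambda_j\ne0$. Expanding the square and using \eqref{packet} gives
\[
\|Az_k-(|k|/h)^{2s}z_k\|_\W=o(h^{-s}\rho^{d/2}).
\]
The nodal hats are translates of each other that sum to $1$, so each is orthogonal to $e^{ik\cdot x/h}$ w.r.t.\ Lebesgue measure. With \eqref{friedrichs}, this shows that
\[
|\langle z_k,v\rangle|\lesssim(h/\rho)\rho^{d/2+s}\|v\|_\V\qquad(v\in\V_\tria).
\]
As $s<1$, these two estimates yield $\|Rz_k\|_\V=o(h^{-s}\rho^{d/2})$. So $R$ can be dropped from $e$. Since $|\nabla\lambda_j|$ is proportional to $|e_j|$, \eqref{packet} now shows that
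\[
\sigma(x,\xi)=C\sum_j|e_j|\,(\xi\cdot e_{j+1})^2(\xi\cdot e_{j+2})^2,\qquad C>0.
\]

Suppose that $|\xi|^2$ divides this polynomial. Take $\xi=(1,i)$, and regard the $e_j$ as complex numbers. With $u_j:=e_j/|e_j|$, we obtain $\sum_j|e_j|^{-1}u_j^2=0$. Let $\vartheta_j$ be the angle opposite to $e_j$. Up to a factor, the only real linear relation between the $u_j^2$ is $\sum_j\sin(2\vartheta_j)u_j^2=0$. By the law of sines, $\sin^2\vartheta_j\cos\vartheta_j$ is therefore independent of $j$, and so it is positive.

The function $c-c^3$ takes each value at most twice on $(0,1)$. Hence two angles are equal, say with cosine $c$. The remaining equation is
\[
8c^3-4c+1=(2c-1)(4c^2+2c-1)=0.
\]
Its positive roots are $\cos60^\circ$ and $\cos72^\circ$, and both are excluded by (M).
\end{proof}

\subsection{A rank obstruction}
A distribution $F$ on $X\times Y$ has \emph{rank at most $N$} if all matrices $[F(f_i\otimes g_j)]_{0\le i,j\le N}$ are singular. This property is preserved under limits.

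\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose the statement is false. Then for each $n$ there is a counterexample with $r\ge n$ and $h\le r^{-n}$. Along this sequence, set
\[
\tau:=\frac\varepsilon{4a},\qquad\rho:=r^{1+\tau}h,\qquad\text{so that }\delta=r^{-2a-\varepsilon/2}.
\]
Then $\kappa(\bm G_\tria\bm A_\tria)-1=o(\delta)$, and $\rho$ tends to zero faster than any power of $1/r$. By \eqref{friedrichs},
\[
|\langle(G-A_\tria^{-1})f^\rho,g^\rho\rangle|\le o(\delta)\|f^\rho\|_\W\|g^\rho\|_\W=o(\delta\rho^{d+2s}).
\]
So \eqref{limit} remains valid with $A_\tria^{-1}$ replaced by $G$. Let $\mathsf K$ be the distribution kernel of its right-hand side, and $\jmath$ the density of the surface measure in our coordinates. By the Banach--Steinhaus and Schwartz kernel theorems,
\begin{equation}\label{kernellimit}
\delta^{-1}\rho^{d-2s}(A^{-1}-G)(\rho x,\rho y)\,\jmath(\rho x)\jmath(\rho y)\to \mathsf K(x,y)
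\end{equation}
in the sense of distributions.

\emph{Step 1: a weighted version of $\mathsf K$ has bounded rank.} From $\psi_\nu=P'\widetilde\phi_\nu$, the inverse inequality on $\U_\tria$, and \eqref{friedrichs},
\[
\|\psi_\nu\|_{L_1}\lesssim(rh)^{d/2}h^{-s}\|\psi_\nu\|_\W\lesssim r^{K+d/2}.
\]
Fix an integer $M$ with $\tau M>2K+d+2a+\varepsilon$. Let $X,Y\subset\R^d$ be balls with disjoint closures. Since $rh/\rho=r^{-\tau}\to0$, eventually $S$ does not contribute to the kernel on $\rho X\times\rho Y$, and so on $X\times Y$,
\[
G(\rho x,\rho y)=\sum_{\nu,\mu}\phi_\nu(\rho x)\phi_\mu(\rho y)\langle B\psi_\mu,\psi_\nu\rangle.
\]
For any multi-index $\gamma$, set $m_\gamma(x):=\sum_\nu\phi_\nu(\rho x)\langle\psi_\nu,(\cdot/\rho-x)^\gamma\rangle/\gamma!$. Inserting \eqref{riesz}, and expanding around $(x,y)$, we obtain
\begin{align*}
\rho^{d-2s}G(\rho x,\rho y)={}&c_0\sum_{|\gamma|+|\gamma'|<M}m_\gamma(x)m_{\gamma'}(y)\,\partial_x^\gamma\partial_y^{\gamma'}|x-y|^{2s-d}\\
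&+O\big(r^{2K+d}(\rho^{c_1}+r^{-\tau M})\big).
\end{align*}
The remainder is $o(\delta)$, as is that in \eqref{riesz} for $A^{-1}$. Each derivative of $|x-y|^{2s-d}$ of order less than $M$ is $|x-y|^{2s-d-2M}$ times a polynomial of degree at most $2M$. So after multiplication by $|x-y|^{d-2s+2M}$, the left-hand side of \eqref{kernellimit} is within $o(1)$ of a sum of $N$ products of a function of $x$ and a function of $y$, where $N$ depends only on $M$ and $d$. We conclude that
\begin{equation}\label{rank}
|x-y|^{d-2s+2M}\,\mathsf K(x,y)\text{ has rank at most $N$ on every such $X\times Y$.}
\end{equation}

\emph{Step 2: freezing the coefficients.} Let $x_1$ be a Lebesgue point of $(\sigma_{\alpha\beta})$ at which this matrix is positive definite and, if $s=\frac12$, the conclusion of Lemma~\ref{lem:lattice} holds. Property \eqref{rank} is invariant under translations and dilations. So it also holds when $\sigma_{\alpha\beta}$ in \eqref{limit} is replaced by $\sigma_{\alpha\beta}(x_1+t\,\cdot)$. For $t\to0$ these functions converge weak-$*$ to $\sigma_{\alpha\beta}(x_1)$. Hence \eqref{rank} holds for the kernel $\mathsf K_0(x-y)$ of the Fourier multiplier
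\[
\sigma(x_1,\xi)\,|\xi|^{-4s}.
\]
The distribution $\mathsf K_0$ is even, smooth outside $0$, and homogeneous of degree $4s-2\ell-2-d$.

\emph{Step 3: the contradiction.} The function $H(z):=|z|^{d-2s+2M}\mathsf K_0(z)$ on $\R^d\setminus\{0\}$ is even, and homogeneous of degree $2s+2(M-\ell-1)$. Taking $Y$ around $0$ in \eqref{rank} shows that the derivatives of $H$ span a space of dimension at most $N$ on $X$. Nonzero derivatives of different orders are linearly independent, being eigenfunctions of $z\cdot\nabla$ with different eigenvalues. So all derivatives of order $N$ vanish. Since $\R^d\setminus\{0\}$ is connected, $H$ is a polynomial.

Because $0<s<1$, the degree of $H$ is not an even integer, and thus $H=0$. Then $\mathsf K_0$ is supported at $0$, so that $\sigma(x_1,\xi)|\xi|^{-4s}$ is a nonzero even polynomial. Its degree $2\ell+2-4s$ is even only for $s=\frac12$. In that case $|\xi|^2$ divides $\sigma(x_1,\cdot)$, which contradicts the choice of $x_1$.
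\end{proof}

\section{Polyhedral surfaces}\label{sec:edge}
We turn to the setting of the experiments in \cite{SvV20}. Let $\Gamma\subset\R^3$ be the connected boundary of a Lipschitz polyhedron, $s=\frac12$, and $B$ the single layer operator. Let
\[
\langle Au,v\rangle:=\langle\widetilde Au,v\rangle+\alpha_0\langle u,1\rangle\langle v,1\rangle,
\]
with $\widetilde A$ the hypersingular operator and $\alpha_0>0$. We recall the classical formulas (cf.\ \cite{McL00})
\begin{align}
\langle B^{-1}v,v\rangle&=\min_{U|_\Gamma=v}\|\nabla U\|^2_{L_2(\R^3)},\label{varB}\\
\langle\widetilde Av,v\rangle&=\min_{[U]=v}\|\nabla U\|^2_{L_2(\R^3\setminus\Gamma)}
=\int_\Gamma\!\int_\Gamma\frac{\operatorname{curl}_\Gamma v(x)\cdot\operatorname{curl}_\Gamma v(y)}{4\pi|x-y|},\label{varA}
\end{align}
where $U$ vanishes at infinity, and $[U]$ is its jump over $\Gamma$.

\begin{theorem}\label{thm:edge}
Let $\Gamma$ have an edge with dihedral angle $\theta$. Consider a sequence of uniformly shape regular, possibly graded, partitions, with normalized preconditioners \eqref{form} of radii $r\ge1$. Assume that $rh\to0$, and that either $\|P\|_{\cL(\V,\V)}$ is bounded or $S\geq0$. Then
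\[
\liminf\kappa(\bm G_\tria\bm A_\tria)\ge\frac{\pi^2}{\theta(2\pi-\theta)}.
\]
\end{theorem}

We may assume that the condition numbers converge to some $\kappa<\infty$. By Remark~\ref{rem:psd}, $P$ is then bounded in either case. First we show that in the limit nothing is left of $\bm p_\tria$ and $\bm S_\tria$ but a scalar weight.

\begin{lemma}\label{lem:mult}
There is an $m\in L_\infty(\Gamma)\cap\V$ with
\[
\langle B^{-1}v,v\rangle\le\|mv\|_A^2\le\kappa\langle B^{-1}v,v\rangle\qquad(v\in\V).
\]
\end{lemma}

\begin{proof}
The operators $S=G-PBP'$ are bounded in $\cL(\W,\V)$. Let $\rho\to0$ bound the reaches of $P$ and $S$. Let $\{\zeta_i\}$ be a partition of unity with $|\nabla\zeta_i|\lesssim\rho^{-1}$, whose supports have diameter $\lesssim\rho$ and bounded overlap, also after enlargement by $\rho$. By \eqref{friedrichs},
\begin{align}
\|Pv\|_{L_2}^2&\lesssim\sum_i\|P(\zeta_iv)\|^2_{L_2}\lesssim\rho\sum_i\|\zeta_iv\|_\V^2\lesssim\rho\|v\|_\V^2+\|v\|^2_{L_2},\label{PL2}\\
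\|Sw\|^2_{L_2}&\lesssim\rho\sum_i\|\zeta_iw\|_\W^2\lesssim\rho^2\|w\|_{L_2}^2.\nonumber
\end{align}
Along a subsequence, $P$ converges in the weak operator topology on $\V$. The limit has reach $0$, and it is bounded on $L_2$ by \eqref{PL2}. So it is the multiplication by some $m\in L_\infty$, and $m=m\cdot1\in\V$.

If $v_n\rightharpoonup v$ in $\V$, then $v_n\to v$ in $L_2$, and \eqref{PL2} shows that $\langle(P-m)v_n,w\rangle\to0$ along our sequence for each $w\in L_2$. Hence $P'w\to mw$ in the norm of $\W$. Furthermore $Sw\to0$ in $L_2$, and $A_\tria^{-1}w\to A^{-1}w$ in $\V$. Therefore
\[
\langle A^{-1}w,w\rangle\le\langle B(mw),mw\rangle\le\kappa\langle A^{-1}w,w\rangle
\]
for $w\in L_2$, and by density for $w\in\W$. By the first inequality, multiplication by $m$ maps $\V$ onto $\V$. In particular $m\neq0$ a.e., so that this map is invertible. The statement now follows by duality.
\end{proof}

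\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Extend $m$ to a function in $H^1(\R^3)$. For small $\rho$, there are $\gtrsim\rho^{-1}$ disjoint balls of radius $\rho$ centered on the middle half of the edge. The volume of their union tends to $0$ with $\rho$. So one of them, $\mathrm B(x_\rho,\rho)$, satisfies $\int_{\mathrm B(x_\rho,\rho)}|\nabla m|^2=o(\rho)$. Let $c_\rho$ be the mean of $m$ over this ball. After rescaling to the unit ball, $m-c_\rho$ tends to $0$ in $H^1$. Since $m$ is bounded on $\Gamma$, the trace inequality shows that the $c_\rho$ are bounded, and we may assume that $c_\rho\to c$.

Let $F$ be Lipschitz with compact support in the unit ball, and $v_\rho:=F((\cdot-x_\rho)/\rho)|_\Gamma$. The trace theorem gives $\|(m-c)v_\rho\|_\V^2=o(\rho)$. By the double integral in \eqref{varA}, $q(F):=\rho^{-1}\langle\widetilde Av_\rho,v_\rho\rangle$ does not depend on $\rho$ when $\rho$ is small. The term with $\alpha_0$ is $O(\rho^4)$. So Lemma~\ref{lem:mult} and \eqref{varB} yield
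\begin{equation}\label{frozen}
\limsup\rho^{-1}\langle B^{-1}v_\rho,v_\rho\rangle\le c^2q(F)\le\kappa\|\nabla F\|_{L_2}^2.
\end{equation}
We make two choices for $F$.

\emph{A function on one face.} For $0\neq g\in C_c^\infty(\R^2)$, the double integral in \eqref{varA} over the plane equals $\frac12\int|\xi||\hat g|^2$. The even harmonic extension of $g$ to $\R^3$ has energy $2\int|\xi||\hat g|^2$. Cutting it off far away changes this energy by an arbitrarily small amount. After a dilation and a rigid motion, we obtain an $F$ whose support meets only one face, and with $q(F)/\|\nabla F\|^2_{L_2}$ arbitrarily close to $\frac14$. Thus $c^2\le4\kappa$.

\emph{A function around the edge.} Let $t$ be the distance to the edge, and $z$ the coordinate along it. For nonzero $g_1\in C_c^\infty(-2,-1)$ and $g_2\in C_c^\infty(-\frac12,\frac12)$, and large $L$, let $F:=g_1(L^{-1}\log t)g_2(z)$. Then
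\[
\|\nabla F\|_{L_2}^2\gtrsim L^{-1},\qquad\|t\Delta F\|_{L_2}^2\lesssim L^{-3}.
\]
In \eqref{varA}, take for $U$ the rescaling of $\frac\theta{2\pi}F$ outside the polyhedron, and of $(\frac\theta{2\pi}-1)F$ inside. By rotational symmetry of $F$,
\[
q(F)\le\frac{\theta(2\pi-\theta)}{4\pi^2}\|\nabla F\|^2_{L_2}.
\]
After rescaling, any competitor in \eqref{varB} is $F+Z$ with $Z$ vanishing on the two faces. Friedrichs' inequality on circles around the edge gives $\|Z/t\|_{L_2(\supp F)}\lesssim\|\nabla Z\|_{L_2}$. Since $\int\nabla F\cdot\nabla Z=-\int Z\Delta F$, we get
\[
\|\nabla(F+Z)\|_{L_2}^2\ge\|\nabla F\|^2_{L_2}-C\|t\Delta F\|^2_{L_2}\geq(1-C'L^{-2})\|\nabla F\|^2_{L_2}.
\]
Letting $L\to\infty$ in the first inequality of \eqref{frozen}, we find $1\le c^2\theta(2\pi-\theta)/(4\pi^2)$. Together with $c^2\le4\kappa$, this proves the theorem.
\end{proof}

\section{Conclusion}
On smooth closed manifolds with quasi-uniform meshes, the format from \cite{SvV20} loses asymptotically nothing compared to the continuous product $BA$: stencils of radius $r$ reduce the loss to $O(r^{-2(\ell+1-s)})$. Under the assumptions of Theorem~\ref{thm:lower}, no larger exponent is possible. On the surface of the cube, with the single layer operator as $B$, the observed value of about $2.3$ cannot be lowered asymptotically beyond $\frac43$ by uniformly bounded local modifications.

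We have not shown that the exponent is optimal for $s=1$, for $d=1$, or for $s=\frac12$ without condition (M). Nor do we know whether $\varepsilon$ can be removed from Theorem~\ref{thm:lower}, or whether the bound in Theorem~\ref{thm:edge} can be approached.

\end{document}
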